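# COVARIANCE MATCHING BY PAIRING EULER STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why is the target covariance the best source covariance for Euler sampling of a Gaussian flow? Anonymous (2026) proved that it is the unique minimizer of the endpoint Wasserstein error for every number $N\ge2$ of uniform steps. Their proof passes through strict log-concavity, a tridiagonal quadratic form, and the positivity of a degree-eight polynomial with two further parameters. We prove the same theorem, including non-commuting covariances and the equality case, without any of these. After each Euler factor is paired with its mirror image in time, the scalar inequality behind the theorem follows from $n(N-n)\le N^2/4$ and the two-term arithmetic–geometric mean inequality. A separate short argument, which the theorem does not need, recovers strict log-concavity.

## 1 INTRODUCTION

A flow-matching sampler carries noise to data along an ordinary differential equation. Between two Gaussians, with independent endpoints and linear interpolation, the equation splits into scalar modes. In a mode with source-to-target variance ratio $r$, $N$ uniform Euler steps reproduce a fraction $R_N(r)$ of the target standard deviation. The optimality of covariance matching comes down to

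$$R_N(r)<R_N(1)\qquad\text{for } r\ne1,\ N\ge2.$$

Changing $r$ makes some steps more accurate and others less, so a proof has to balance different steps against each other.

We do this by two regroupings of a finite product. The first pairs steps that are mirror images in time. It leaves factors that are linear in $y=r+r^{-1}-2$, with coefficients independent of $r$. The second shares each denominator factor between its neighbours in the numerator. The comparison then needs only two one-line estimates on integers.

**Closest prior work.** The result is Theorem 1 of Anonymous (2026), whose proof is the only earlier one we know. The reduction to modes, the rational form of the Euler factors, their reflection symmetry, and the closing trace bound all appear there, and we rederive them. Our contribution is the proof of the scalar inequality, which replaces the hard part of their argument (their Appendices A.4.3–A.4.4). Sharing a term between its neighbours is a classical device from the theory of chain sequences (Wall & Wetzel, 1944). Appendix B compares the proofs and gives further credits.

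## 2 SOURCE COVARIANCE AND THE EULER PRODUCT

Let $x_0\sim\mathcal N(0,A)$ and $x_1\sim\mathcal N(0,B)$ be independent, with $A,B\succ0$, and put $x_t=(1-t)x_0+tx_1$. Gaussian conditioning gives the population field

$$\mathbb E[x_1-x_0\mid x_t=x]=G_tx,\qquad G_t=[tB-(1-t)A]\,[(1-t)^2A+t^2B]^{-1}.$$

Fix an integer $N\ge2$ throughout. The sampler starts from $X_0\sim\mathcal N(0,A)$ and iterates $X_{n+1}=(I+G_{n/N}/N)X_n$. Write $P_{N,A,B}$ for the law of $X_N$, and define

$$g(t;r)=\frac{t-(1-t)r}{(1-t)^2r+t^2},\qquad R_N(r)=\sqrt r\,\prod_{n=0}^{N-1}\Big(1+\frac{g(n/N;r)}{N}\Big).$$

### 2.1 Pairing mirrored steps

We use three integer sequences:

$$w_n=n(N-n),\qquad d_n=(N-n)^2+n^2,\qquad q_n=(N-n)(N-n-1)+n(n+1).$$

**Proposition 1** (paired Euler product). *For every $r>0$ we have $0<R_N(r)<1$. With $y=r+r^{-1}-2$,*

$$\frac{R_N(r)^2}{R_N(1)^2}=\frac{\prod_{n=1}^{N-2}\big(1+y\,w_nw_{n+1}/q_n^2\big)}{\prod_{n=1}^{N-1}\big(1+y\,w_n^2/d_n^2\big)}.\tag{1}$$

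The mismatch now enters only through $y\ge0$, which vanishes exactly at $r=1$ (Appendix A.1).

### 2.2 The scalar optimum and the endpoint error

**Proposition 2** (scalar optimum). *If $r>0$ and $r\ne1$, then $R_N(r)<R_N(1)$.*

The proof (Appendix A.2) compares the numerator and denominator of Eq. (1) through

$$1+\sqrt{ab}\ \le\ \sqrt{(1+a)(1+b)}\ \le\ 1+\frac{a+b}{2}\qquad(a,b\ge0).\tag{2}$$

After squaring, each of these inequalities is equivalent to $2\sqrt{ab}\le a+b$. Both are therefore strict when $a\ne b$.

**Theorem 1** (covariance matching; Anonymous, 2026). *For all $A,B\succ0$, commuting or not, and every $N\ge2$,*

$$W_2\big(P_{N,A,B},\mathcal N(0,B)\big)\ \ge\ [1-R_N(1)]\sqrt{\operatorname{tr}B},\tag{3}$$

*and equality holds if and only if $A=B$.*

By Proposition 2, the output has the largest second moment exactly when $A=B$. The triangle inequality in $L^2$ turns this into Eq. (3) (Appendix A.3).

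### 2.3 Beyond the optimum

The stability results of Anonymous (2026) use a stronger property of $R_N$, their Theorem A.1. It also has a short proof (Appendix A.4), which plays no part in our proof of Theorem 1.

**Theorem 2** (strict log-concavity; Anonymous, 2026). *The function $s\mapsto\log R_N(e^s)$ is even, and its second derivative is negative everywhere.*

## 3 CONCLUSION

Once mirrored steps are paired, the optimality of covariance matching depends only on estimates at the matched ratio $r=1$. These hold for all $N$ because $n(N-n)\le N^2/4$, and the arithmetic–geometric mean inequality carries them to every $r$.

## REPRODUCIBILITY STATEMENT

Appendix A contains complete proofs. They rely on no cited result and no machine computation. As a hand check, $R_3(1)=16/25$ and $R_3(4)=10/17$, and both sides of Eq. (1) equal $(125/136)^2$ at $N=3$, $r=4$.

## REFERENCES

Milica Anđelić and C. M. da Fonseca. Sufficient conditions for positive definiteness of tridiagonal matrices revisited. *Positivity*, 15:155–159, 2011.

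Anonymous. Temporal source covariance matching. Under review at ICLR 2027, 2026.

Sui-Sun Cheng. A discrete analogue of the inequality of Lyapunov. *Hokkaido Mathematical Journal*, 12:105–112, 1983.

Arsène Claustre, Hugo Negrel, Claire Boyer, Kimia Nadjahi, and Eric Vanden-Eijnden. Gaussian flow-matching schedules: Implications for sampling and training. arXiv:2609.25839, 2026.

Matthias Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 147:185–203, 1990.

Philip Hartman and Aurel Wintner. On an oscillation criterion of Liapounoff. *American Journal of Mathematics*, 73:885–890, 1951.

Samuel Hurault, Thomas Moreau, and Gabriel Peyré. Geometry-aware discretization error of diffusion models. arXiv:2605.08392, 2026.

Ron Levy and Michael Elad. Correcting CondOT: Exact finite-step sampling in Gaussian flow matching. arXiv:2609.39488, 2026.

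Emile Pierret and Bruno Galerne. Diffusion models for Gaussian distributions: Exact solutions and Wasserstein errors. arXiv:2405.14250, 2024.

Amirmojtaba Sabour, Sanja Fidler, and Karsten Kreis. Align your steps: Optimizing sampling schedules in diffusion models. arXiv:2404.14507, 2024.

H. S. Wall and Marion Wetzel. Quadratic forms and convergence regions for continued fractions. *Duke Mathematical Journal*, 11:89–102, 1944.

## A PROOFS

Appendices A.1–A.3 form the whole proof of Theorem 1.

### A.1 The paired Euler product (Proposition 1)

*Proof of Proposition 1.* Define the positive numbers

$$D_n=(N-n)^2\sqrt r+\frac{n^2}{\sqrt r}\quad(0\le n\le N),\qquad Q_n=(N-n)(N-n-1)\sqrt r+\frac{n(n+1)}{\sqrt r}\quad(0\le n<N).$$

At $r=1$ they equal $d_n$ and $q_n$. Since $1+g(n/N;r)/N=Q_n/D_n$ and $D_0=N^2\sqrt r$,

$$R_N(r)=\frac{Q_0Q_1\cdots Q_{N-1}}{N^2\,D_1\cdots D_{N-1}}>0.\tag{A.1}$$

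The plane vectors $\big((N-n)r^{1/4},\,nr^{-1/4}\big)$ have squared length $D_n$, and consecutive ones have inner product $Q_n$ and determinant $N$. Hence

$$D_nD_{n+1}=Q_n^2+N^2.\tag{A.2}$$

As $D_0D_N=N^4$, this gives $R_N(r)^2=\prod_{n=0}^{N-1}Q_n^2/(D_nD_{n+1})<1$.

The identity $(a\sqrt r+b/\sqrt r)(b\sqrt r+a/\sqrt r)=(a+b)^2+aby$ gives

$$D_nD_{N-n}=d_n^2+y\,w_n^2,\qquad Q_nQ_{N-1-n}=q_n^2+y\,w_nw_{n+1}.$$

Square Eq. (A.1), pair the factors in this way, and divide by the value at $r=1$. The numerator factors with $n=0$ and $n=N-1$ become $1$ because $w_0=w_N=0$. What remains is Eq. (1). □

### A.2 The scalar optimum (Proposition 2)

*Proof of Proposition 2.* Here $y>0$. For $N=2$, the right-hand side of Eq. (1) is $1/(1+y/4)<1$.

Let $N\ge3$ and put $c=1-4/N^2>0$. Since $w_n\le N^2/4$ and $d_n=N^2-2w_n\ge N^2/2$,

$$q_n^2=d_nd_{n+1}-N^2\ \ge\ c\,d_nd_{n+1},\qquad \frac{w_{n+1}+w_{n-1}}{2}=w_n-1\ \le\ c\,w_n,\tag{A.3}$$

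where the first identity is Eq. (A.2) at $r=1$. For $1\le n\le N-1$ set

$$a_n=\frac{y\,w_nw_{n+1}}{c\,d_n^2},\qquad b_n=\frac{y\,w_nw_{n-1}}{c\,d_n^2}.$$

The two estimates in Eq. (A.3) give

$$\frac{y\,w_nw_{n+1}}{q_n^2}\le\sqrt{a_nb_{n+1}}\quad(1\le n\le N-2),\qquad \frac{a_n+b_n}{2}\le\frac{y\,w_n^2}{d_n^2}\quad(1\le n\le N-1).$$

Therefore, by Eq. (2),

$$\begin{aligned}
\prod_{n=1}^{N-2}\Big(1+\frac{y\,w_nw_{n+1}}{q_n^2}\Big)
&\le\prod_{n=1}^{N-2}\sqrt{(1+a_n)(1+b_{n+1})}\\
&=\prod_{n=1}^{N-1}\sqrt{(1+a_n)(1+b_n)}
\ <\ \prod_{n=1}^{N-1}\Big(1+\frac{y\,w_n^2}{d_n^2}\Big).
\end{aligned}$$

The equality holds because $b_1=a_{N-1}=0$, and the last inequality is strict because $a_1>0=b_1$. So the ratio in Eq. (1) is less than $1$. □

### A.3 The endpoint optimum (Theorem 1)

*Proof of Theorem 1.* Write $B^{-1/2}AB^{-1/2}=V\operatorname{diag}(r_k)V^\top$ with $V$ orthogonal, and let $T=B^{1/2}V$ have columns $T_k\ne0$. Then

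$$B=TT^\top,\qquad A=T\operatorname{diag}(r_k)T^\top,\qquad G_t=T\operatorname{diag}\big(g(t;r_k)\big)T^{-1}.$$

Taking $X_0=T\operatorname{diag}(\sqrt{r_k})\,\xi$ with $\xi\sim\mathcal N(0,I)$ gives $X_N=T\operatorname{diag}\big(R_N(r_k)\big)\xi$. By Propositions 1 and 2,

$$\mathbb E\|X_N\|^2=\sum_kR_N(r_k)^2\|T_k\|^2\le R_N(1)^2\operatorname{tr}B.$$

This is strict unless every $r_k=1$, that is, unless $A=B$. The triangle inequality in $L^2$, applied to an arbitrary coupling, yields

$$W_2\big(P_{N,A,B},\mathcal N(0,B)\big)\ \ge\ \sqrt{\operatorname{tr}B}-\sqrt{\mathbb E\|X_N\|^2}\ \ge\ [1-R_N(1)]\sqrt{\operatorname{tr}B},$$

and the second inequality is strict if $A\ne B$. If $A=B$, then $X_0\sim\mathcal N(0,B)$ and $X_N=R_N(1)X_0$. Since $R_N(1)<1$, the coupling $(X_N,X_0)$ attains the bound. □

### A.4 Supplement: strict log-concavity (Theorem 2)

*Proof of Theorem 2.* Evenness follows from Eq. (1). Put $r=e^s$ and $f_n=w_n/D_n$, so that $f_0=f_N=0$, and let $E=\sum_{n=0}^{N-1}(f_{n+1}-f_n)^2>0$. The second derivative of $\log(ae^{s/2}+be^{-s/2})$ is $ab/(ae^{s/2}+be^{-s/2})^2$. Eqs. (A.1) and (A.2) therefore give

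$$\frac{d^2}{ds^2}\log R_N(e^s)=\sum_{n=1}^{N-2}\frac{w_nw_{n+1}}{Q_n^2}-\sum_{n=1}^{N-1}f_n^2=\sum_{n=1}^{N-2}f_nf_{n+1}\frac{N^2}{Q_n^2}-\frac E2.\tag{A.4}$$

We bound the last sum by a telescoping one. Fix $1\le n\le N-2$ and set

$$k=n(N-n-1),\qquad K=(n+1)(N-n)=k+N,\qquad \rho=\sqrt{K/k}.$$

Then $\rho^2=\big(1+\frac1n\big)\big(1+\frac1{N-n-1}\big)$, so $1<\rho\le2$. Apply Cauchy–Schwarz to the first $n$ and to the last $N-n-1$ increments of $f$, and then the arithmetic–geometric mean inequality:

$$E\ \ge\ \frac{f_n^2}{n}+(f_{n+1}-f_n)^2+\frac{f_{n+1}^2}{N-n-1}\ \ge\ 2(\rho-1)f_nf_{n+1}.\tag{A.5}$$

Next let $p_j=j^2/(\sqrt r\,D_j)$, which lies in $(0,1)$ for $1\le j\le N-1$. By Eq. (A.2),

$$p_{n+1}-p_n=p_{n+1}(1-p_n)-p_n(1-p_{n+1})=\frac{K^2-k^2}{Q_n^2+N^2}>0.$$

The two terms of $Q_n$ have product $Kk$, so $Q_n^2\ge4Kk$. Using $N=K-k$,

$$\frac{N^2/Q_n^2}{p_{n+1}-p_n}=\frac{K-k}{K+k}\Big(1+\frac{(K-k)^2}{Q_n^2}\Big)\le\frac{K^2-k^2}{4Kk}=\frac{\rho^2-\rho^{-2}}{4}\le\frac{\rho^2-(2-\rho)^2}{4}=\rho-1,\tag{A.6}$$

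where the last inequality holds because $\rho^{-1}\ge2-\rho\ge0$. Together, Eqs. (A.5) and (A.6) give

$$f_nf_{n+1}\frac{N^2}{Q_n^2}\le\frac E2\,(p_{n+1}-p_n).$$

Summing over $n$, the expression in Eq. (A.4) is at most $\frac E2(p_{N-1}-p_1-1)<0$. This includes $N=2$, where the sum is empty. □

## B RELATED WORK

**The original proof.** Anonymous (2026) deduce Proposition 2 from Theorem 2. They write the second derivative in Eq. (A.4) as a tridiagonal quadratic form and prove its definiteness for every $r$, using the test vector $n(N-n)/(n+\sqrt r\,(N-n))$. Checking that vector takes one calculation at boundary indices and another at interior indices. The latter expands a rational function of three variables into a degree-eight polynomial and bounds its nine coefficients one by one. In our proof of Theorem 1, the differentiation, the quadratic form and this verification are replaced by Eqs. (1), (2) and (A.3). Our $w_n$ is proportional to their test vector at $r=1$. The new observation is that pairing makes this one ratio sufficient, and that there a single constant $c$ separates the two sides.

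**Classical ingredients.** The numbers $a_n,b_n$ split a diagonal term between its neighbours, as in the chain-sequence criterion for positive tridiagonal forms (Wall & Wetzel, 1944; see Anđelić & da Fonseca, 2011). Eq. (2) lets us apply such a splitting to a product. The second-moment bound in Appendix A.3 is a weak form of the bound of Gelbrich (1990). Appendix A.4 starts from the second-derivative formula of Anonymous (2026). It then bounds pointwise values by the total energy $E$, the standard idea behind Lyapunov-type inequalities (Hartman & Wintner, 1951; see Cheng, 1983, for the discrete case).

**Other Gaussian analyses of sampling error.** Pierret & Galerne (2024) compute exact Wasserstein errors for Gaussian diffusion models, and Sabour et al. (2024) optimize the time grid for isotropic Gaussian data. Hurault et al. (2026) tune diffusion parameters through small-step expansions. Claustre et al. (2026) design direction-dependent schedules for commuting covariances, and Levy & Elad (2026) calibrate the noise schedule for the midpoint method. These works address different questions from Theorem 1, which fixes the linear path and uniform Euler grid and optimizes over all source covariances at every $N\ge2$.
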